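# Cycles in the Busy Sequences of Stochastic Bipartite Matching Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the first-come-first-matched bipartite matching model, with one customer and one server arriving per time slot. Joining the items that arrive together and the items that are matched splits each busy sequence into cycles. We estimate the mean number $N$ of these cycles in heavy traffic. The compatibility graph is arbitrary, the class probabilities have positive limits, and a single stability condition becomes tight. Let $a$ be the (fixed) probability of the bottleneck customer classes and $\varepsilon$ the slack. Although the queue length is of order $1/\varepsilon$ for every $a$, the growth of $N$ depends on the arithmetic of $a$. We prove that $N=\varepsilon^{-1/2+o(1)}$ if and only if $a$ is rational, whereas $N=\varepsilon^{o(1)}$ for almost every $a$, including every algebraic irrational. For $a$ close to $p/q$, we also derive a closed-form asymptotic expression for the mean number of cycles of length $q$.

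## 1 Introduction

In a stochastic bipartite matching model, customers and servers of several classes arrive at random and wait for a compatible partner. The first-come-first-matched version was introduced in [3], and its stationary distribution has a product form [1, 2]. Comte and Dorsman [4] used this form to evaluate waiting probabilities and mean waiting times.

They also attached a graph to each busy sequence, by joining two items if they arrive together or are matched together. This graph is a union of cycles. Each cycle is a minimal group of arriving couples that exchange partners only among themselves. In [4], the cycles serve to explain why the queues grow as often as they shrink. We ask how many there are. The stationary distribution does not answer this question, because the state does not record which waiting customer is linked to which waiting server through earlier matches.

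The answer turns out to be arithmetic. Suppose that one set of customer classes, of probability $a$, becomes a bottleneck. After a change of time, following a cycle is then approximately a rotation of the circle by the angle $a$. Short cycles can close only if this rotation is nearly periodic. We show that this effect determines the total number of cycles: it grows like the square root of the mean length of a busy sequence when $a$ is rational, and more slowly than any power for almost every $a$.

Section 2 introduces the model and the rotation. Section 3 states the results and derives them from a comparison between cycles and random walk loops. Section 4 gives two examples. The technical proofs are in the appendix.

## 2 Model and preliminary results

### 2.1 Model and notation

**Matching model.** Consider a connected bipartite graph on finite sets $\mathcal I$ and $\mathcal K$ of customer and server classes. We write $\mathcal K(\mathcal S)$ or $\mathcal I(\mathcal S)$ for the neighbors of a set $\mathcal S$ of classes. In each slot, a customer and a server arrive, with classes drawn independently from distributions $\lambda$ and $\mu$. Each takes the oldest compatible waiting item. If neither finds one, they are matched together when compatible. Unmatched items wait. After slot $t$, the two queues have the same length $H_t$.

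**Cycles.** Let $\sigma(x)=y$ if the customer of slot $x$ is matched with the server of slot $y$. A *busy sequence* consists of the slots between two successive visits to the empty state $\varnothing$, and $\sigma$ permutes these slots. The cycles of $\sigma$ of length $k\ge2$ are the cycles with $2k$ nodes in [4, Section 3.3].

Let $N_k$ be the mean number of cycles of length $k$ in a busy sequence, and let $N=\sum_{k\ge1}N_k\ge1$. If $\pi$ is the stationary distribution and $\operatorname{len}(t)$ is the length of the cycle through $t$, renewal theory gives, in stationarity,
$$\pi(\varnothing)N=\mathbb E\frac1{\operatorname{len}(t)},\qquad \pi(\varnothing)N_k=\mathbb P(\text{slot 1 is the first slot of a cycle of length }k).\tag{1}$$

**Heavy traffic.** We assume throughout that $(\lambda,\mu)$ converges to a pair $(\lambda^*,\mu^*)$ with positive entries. We also assume that $\lambda^*(\mathcal S)\le\mu^*(\mathcal K(\mathcal S))$ for all non-empty $\mathcal S\subsetneq\mathcal I$, with equality for exactly one set $\mathcal A$. We let
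$$\mathcal B=\mathcal K(\mathcal A),\qquad a=\lambda(\mathcal A),\qquad b=1-a,\qquad \varepsilon=\mu(\mathcal B)-a>0,$$
and index the models by $\varepsilon\downarrow0$. Constants $c,C>0$ may depend on the graph, the limit, and any fixed parameter.

### 2.2 Stationary distribution

We use the following result of [1, 2], in the form given in [4, Theorem 1].

**Theorem 1.** *The model is stable if and only if $\lambda(\mathcal S)<\mu(\mathcal K(\mathcal S))$ for all non-empty $\mathcal S\subsetneq\mathcal I$. In this case, if no $c_i$ is compatible with any $d_j$, the queues $(c_1,\dots,c_n)$ and $(d_1,\dots,d_n)$ have stationary probability*
$$\pi(c,d)=\pi(\varnothing)\prod_{i=1}^n\frac{\lambda_{c_i}}{\mu(\mathcal K(\{c_1,\dots,c_i\}))}\,\frac{\mu_{d_i}}{\lambda(\mathcal I(\{d_1,\dots,d_i\}))}.$$

The next two propositions are proved in the appendix.

**Proposition 1.** *We have $\pi(\varnothing)\asymp\varepsilon$ and $\mathbb P(H_0=n)\le C\varepsilon e^{-c\varepsilon n}$. With $\gamma=\varepsilon/(ab)$, we have $\mathbb P(H_0=n)\sim\gamma e^{-\gamma n}$, uniformly for $\varepsilon n$ in compact subsets of $(0,\infty)$.*

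### 2.3 The matching when the queues are long

Fix $\delta\in(0,1/20)$ and condition on $H_0=n$, where $n$ is large and $\varepsilon n\le\log^3n$. Let
$$L=\log n,\quad m=2\lceil L^{12}\rceil,\quad M=m^3\lceil L^2\rceil,\quad \ell=2M^2\lceil L^2\rceil,\quad T=2\lfloor n^{2-\delta}/2\rfloor.$$
The notation $\tilde O$ hides powers of $L$. A quantity is *negligible* if it is $O(n^{-C})$ for every $C$. An event holds *with overwhelming probability* (w.o.p.) if its complement has negligible probability.

**Types.** Items with a class in $\mathcal A\cup\mathcal B$ have type 1, and the others have type 0. Let $u_t$ and $v_t$ be the types of the customer and server of slot $t\geq1$. Extend both sequences to $t\le0$ by independent variables with the same laws, and call $(u,v)$ the *environment*.

For $e\in\{0,1\}$, define $U_e$ by $U_e(0)=0$ and $U_e(t)-U_e(t-1)=1\{u_t=e\}$, and define $V_e$ similarly from $v$. Let $h(t)=n+U_1(t)-V_1(t)$ and
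$$(a_1,n_1,s_1)=(a,\,n,\,1/a),\qquad(a_0,n_0,s_0)=(b,\,-n,\,-1/b).$$

**Proposition 2.** *There are random injections $\alpha_0,\alpha_1$, independent of the environment, such that the following holds w.o.p. We have $|\alpha_e(j)-j-n_e|\le L^2$ for $1\le j\le T$, and $\alpha_0$ takes the value 1. For $x,y\in[1,T]$, we have $H_x=h(x)$ and*
$$\sigma(x)=y\iff u_x=v_y=e\ \text{ and }\ V_e(y)=\alpha_e(U_e(x))\ \text{ for some }e.\tag{2}$$

We condition on such injections and take (2) as the definition of a partial injection $\sigma$ of $[1,T]$.

**Approximate orbits.** Divide $\mathbb Z$ into *blocks* $\{i\ell+1,\dots,(i+1)\ell\}$, and let $\bar x$ be the last slot in the block of $x$. The environment is *regular* if, for each interval $I\subseteq[-2T,3T]$ made of blocks, both $u$ and $v$ have $a|I|\pm L\sqrt{|I|}$ ones in $I$. This holds w.o.p. by Hoeffding's inequality, since $\varepsilon\sqrt T\to0$.

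For $x,y\in[-T,2T]$, write $x\to_e y$ if $|V_e(\bar y)-U_e(\bar x)-n_e|\le2\ell$. Every step of $\sigma$ is of this form. For a binary word $w$, write $x\to_wy$ if successive such steps, with the letters of $w$, lead from $x$ to $y$. We call such a sequence an *approximate orbit*. A *random word* takes the value $w$ with probability $a_w=\prod_ia_{w_i}$.

In a regular environment, $h=n+\tilde O(n^{1-\delta/2})$ on $[-T,2T]$. Moreover, $x\to_ey$ implies $y-x=s_eh(x)+O(L\sqrt n)$, and $h$ varies by $O(L\sqrt n)$ between $x$ and $y$. Define the time change $\Phi$ by $\Phi(t)-\Phi(t-1)=ab/h(t)$. Then
$$x\to_ey\quad\Longrightarrow\quad\Phi(y)-\Phi(x)=e-a+O(Ln^{-1/2}).\tag{3}$$
Modulo 1, this is the announced rotation.

Let $\langle\cdot\rangle$ denote the distance to the nearest integer, and let
$$r_n=\max\{r\ge1:\ \langle ka\rangle>rL^2n^{-1/2}\text{ for all }1\le k<r\}.$$
Dirichlet's theorem gives $r_n\le n^{1/4}$. By (3), the following holds in a regular environment.

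**(Separation)** Approximate orbits with the same start and different lengths, both less than $r_n$, end at least $\sqrt n$ apart.

## 3 Counting cycles by resampling

### 3.1 Main results

The irrationality exponent of $a$ is the supremum of the $\nu$ such that $|a-p/q|<q^{-\nu}$ for infinitely many fractions $p/q$. It equals 2 for almost every $a$ and, by Roth's theorem, for every algebraic irrational.

**Theorem 2.** *Under the assumptions of Section 2.1, suppose that $a$ does not depend on $\varepsilon$. Then $N\le\varepsilon^{-1/2-o(1)}$, and the following statements hold.*

1. *If $a$ is rational, then $N\ge c\,\varepsilon^{-1/2}$.*
2. *If $a$ is irrational with finite irrationality exponent $\nu$, then $N\le\varepsilon^{-1/2+1/\nu-o(1)}$. In particular, $N=\varepsilon^{o(1)}$ if $\nu=2$.*
3. *If $a$ is irrational, then $\liminf\log N/\log(1/\varepsilon)\le1/6$. If its irrationality exponent is infinite, then $\limsup\log N/\log(1/\varepsilon)=1/2$.*

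The next result identifies cycles that produce the growth. For coprime $0<p<q$, let $\mathcal D$ be the set of integer paths $z_0=0,z_1,\dots,z_q=0$ with steps in $\{q-p,-p\}$ and $z_i>0$ for $0<i<q$. By the cycle lemma, $|\mathcal D|=\frac1q\binom qp$. For $z\in\mathcal D$, let
$$\Gamma_z=\sum_{i,j=1}^q(z_i-z_{i-1})(z_j-z_{j-1})\big[\min(z_{i-1},z_{j-1})+\min(z_i,z_j)\big].$$

**Theorem 3.** *Under the assumptions of Section 2.1, fix coprime $0<p<q$. If $a=p/q+O(\sqrt\varepsilon)$, then*
$$\pi(\varnothing)N_q\sim\varepsilon\,a^pb^{q-p}\sum_{z\in\mathcal D}\left(\frac{2\Gamma_z\,\varepsilon}{abq^3}+(qa-p)^2\right)^{-1/2}.\tag{4}$$
*In contrast, $N_k=O(1)$ for each fixed $k$ such that $k\lambda^*(\mathcal A)$ is not an integer.*

The long-run number of cycles of length $q$ per slot, given by (4), thus depends asymptotically on the model only through $a$ and $\varepsilon$.

### 3.2 Cycles and random walk loops

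An orbit of a random permutation is not Markovian, since it may meet the same randomness twice. The following inequality removes this difficulty. Its proof adapts two tools from [9], as discussed in Section 3.5.

**Proposition 3.** *Take a partial injection of a set of $T\ge2$ points, and disjoint pairs of points called switches. Form $\sigma$ by exchanging the (possibly undefined) images of the two points of each switch, independently with probability $1/2$. Let*
$$Q(x,y)=\mathbb P(\sigma(x)=y),\qquad\Lambda=\sum_{k\ge1}\frac{(1-1/T)^k}{k}\operatorname{tr}Q^k.$$
*Then the mean number of cycles of $\sigma$ is at most $C(1+\Lambda)\log T$, with an absolute constant $C$.*

*Proof.* **A determinant.** For a set $A$ of points, let $\Omega_A$ be the event that every cycle meets $A$. Its indicator is $\det(I-P_A)$, where $P_A$ is the matrix of $\sigma$ with the rows in $A$ set to zero. Flipping a switch changes $P_A$ by a matrix of rank at most one, so the determinant is affine in each switch. With $Q_A=\mathbb EP_A$, we obtain
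$$\Lambda_A:=-\log\mathbb P(\Omega_A)=-\log\det(I-Q_A)=\sum_{k\ge1}\frac{\operatorname{tr}Q_A^k}{k}.$$

Put each point in a set $D$ independently with probability $1/T$. By linearity in the rows, the mean of $\det(I-Q_D)$ is $e^{-\Lambda}$. Also, $|D|>\Lambda+3$ has probability at most $e^{-\Lambda-1}$. We can therefore fix $D$ with $|D|\le\Lambda+3$ and $\Lambda_D\le\Lambda+1$.

**An entropy inequality.** Fix $A\supseteq D$ and let $\mathbb P^*=\mathbb P(\cdot\mid\Omega_A)$. The *trail* of $x\in A$ is $x,\sigma(x),\dots$, stopped before the next point of $A$ or when $\sigma$ is undefined. Distinct trails are disjoint. Explore a trail by querying the switches that it meets. Let $K_x$ be the relative entropy of the record of this exploration under $\mathbb P^*$ with respect to $\mathbb P$. We claim that
$$\sum_{x\in A}K_x\le\Lambda_A.\tag{5}$$

Let $f(\beta)$ be the relative entropy of a sign of mean $\beta$ with respect to a fair sign. By the chain rule,
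$$K_x=\sum_s\mathbb P^*(s)\,f(\mathbb E^*[\xi_s\mid s]).$$
Here $s$ ranges over the partial records that have just reached a point $y$ of a new switch $\{y,y'\}$, and $\xi_s$ is the state of that switch.

Order $A$, and let $E_s$ be the part of $s\cap\Omega_A$ on which $y'$ lies on an earlier trail. This event is invariant under flipping $\xi_s$. Indeed, the two trails up to $y$ and $y'$ are unchanged, and any new cycle contains one of them and so meets $A$. Hence $\xi_s$ has mean zero on $E_s$.

Now explore all trails in order, querying each switch at most once. The relative entropy of the full record is at most that of $\mathbb P^*$, which is $\Lambda_A$. Expand it by the chain rule. The histories at which the trail of $x$ has record $s$ and queries a new switch partition $s\setminus E_s$, up to a $\mathbb P^*$-null set. Add the term $\mathbb P^*(E_s)f(0)=0$. By convexity, these terms sum to at least $\mathbb P^*(s)f(\mathbb E^*[\xi_s\mid s])$. This proves (5).

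**Conclusion.** For $x\in A\setminus D$, let $p_x$ and $p_x^*$ be the probabilities, under $\mathbb P$ and $\mathbb P^*$, that $x$ lies on a cycle with no other point of $A$. Then
$$p_x^*=1-\frac{\mathbb P(\Omega_{A\setminus\{x\}})}{\mathbb P(\Omega_A)}\le\Lambda_{A\setminus\{x\}}-\Lambda_A.$$
The right-hand side is the total weight of the closed walks that meet $A$ in $x$ only. Therefore $\sum_xp_x^*\le\Lambda_D-\Lambda_A$. Since $K_x\ge(\sqrt{p_x}-\sqrt{p_x^*})^2$, we have $p_x\le2K_x+2p_x^*$, and (5) gives $\sum_xp_x\le2\Lambda_D$.

Finally, form $A$ by adding each point to $D$ independently with probability $2^{-i}$. A cycle that avoids $D$ and has length in $[2^{i-1},2^i]$ contains exactly one point of $A$ with probability at least $c$. Sum over $O(\log T)$ values of $i\geq1$, and add the at most $|D|$ cycles that meet $D$. ∎

### 3.3 Cycles in a time window

Group the slots into *pairs* $\{2i-1,2i\}$. Let $\mathcal F$ be generated by $v$ and the sums $u_{2i-1}+u_{2i}$. By (2), exchanging two different customer types within a pair exchanges the two images under $\sigma$. Given $\mathcal F$, we are thus in the setting of Proposition 3, with $Q(x,y)=\mathbb P(\sigma(x)=y\mid\mathcal F)$. The rows and columns of $Q$ sum to at most one, so its operator norm is at most one.

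Let $\|\cdot\|$ be the Frobenius norm, and let $\mathbb E'$ be expectation restricted to regular environments. The following estimates are proved in the appendix.

**Proposition 4.**

(a) *We have $\mathbb E'\|Q^M\|^2+\sum_{1\le k<2M}\mathbb E'\operatorname{tr}Q^k\le Tn^{-1/2+2\delta}$.*

(b) *If $4n^\delta\le r\le\frac14\min(r_n,n^{1/4-2\delta})$, then $\mathbb E'\|Q^r\|^2\le Tn^{-1/2+7\delta}/r$.*

**Corollary 1.** *Given $H_0=n$, the mean number of cycles contained in $[1,T]$ is at most $CTn^{-1/2+12\delta}r_n^{-2}$.*

*Proof.* Suppose first that $r_n\le n^{2\delta}$. Since $\operatorname{tr}Q^k\le\|Q^M\|^2$ for $k\ge2M$, part (a) gives $\mathbb E'\Lambda\le CLTn^{-1/2+2\delta}$.

Otherwise, let $r=\lfloor\frac14\min(r_n,n^{1/4-2\delta})\rfloor\ge r_nn^{-2\delta}/5$ and $S=\sum_{r<j\le2r}Q^j$. By separation, $\operatorname{tr}Q^k=0$ for $1\le k<4r$. Also, the terms of $S$ have disjoint supports, so $\|S\|^2\le r\|Q^r\|^2$. For $K\ge4r$, we have
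$$r^2\sum_{K\le k<2K}Q^k\le S^2\sum_{0\le i<2K}Q^i$$
entrywise. The trace of the right-hand side is at most $2K\|S\|^2$. Summing over dyadic $K$ gives $\Lambda\le CL\|Q^r\|^2/r$, and part (b) bounds the mean.

In both cases, Proposition 3 completes the proof. ∎

### 3.4 Proofs of the theorems

The lower bounds use a local limit estimate, proved in the appendix.

**Proposition 5.** *There is $c>0$ with the following property. Let $p,q$ be coprime, with $q\le n^c$ and $|a-p/q|\le L^2n^{-1/2}$. Given $H_0=n$, the probability that slot 1 is the first slot of a cycle of length $q$ is, up to a negligible term,*
$$(1+o(1))\,a^pb^{q-p}\sum_{z\in\mathcal D}f_z.$$
*Here $f_z$ is the density at zero of the normal law with mean $n(p-qa)/(ab)$ and variance $n\Gamma_z/(a^2b^2q^3)$.*

Below, $n_+=\varepsilon^{-1}\log^2(1/\varepsilon)$. Proposition 1 gives $\mathbb P(H_0>n_+)=o(\varepsilon)$.

*Proof of Theorem 3.* Condition on $H_0=n$ in (1). The values $n\le\varepsilon^{-0.4}$ and $n>n_+$ contribute $O(\varepsilon^{0.6})$. For the others, Propositions 1 and 5 apply. Dominated convergence and the identity
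$$\int_0^\infty\gamma e^{-\gamma n}\frac{e^{-n\theta^2/(2s^2)}}{\sqrt{2\pi ns^2}}\,dn=\frac{\gamma}{\sqrt{2\gamma s^2+\theta^2}}$$
then give (4).

If $k\lambda^*(\mathcal A)\notin\mathbb Z$, then (3) shows that a cycle of length $k$ starts at slot 1 with negligible conditional probability. Hence $\pi(\varnothing)N_k\le C\varepsilon\sum_nn^{-2}+o(\varepsilon)$. ∎

*Proof of Theorem 2.* Let $g\le n_+$ be a large power of two and $T'=\lfloor g^{2-\delta}/5\rfloor$. Then $T'\le T$ for every $n\in[g/2,4g]$. Take $t$ in the middle third of $[1,T']$.

If $H_t\in[g,2g)$ but $H_0\notin[g/2,4g]$, the queue length visits $g/2$ or $4g$ and then changes by a constant factor within $T'$ slots. By Propositions 1 and 2, this has probability $O(\varepsilon/g)$.

Given $H_0=n\in[g/2,4g]$, each step in the window moves by $O(g)$ w.o.p. A cycle through $t$ that leaves $[1,T']$ therefore has length at least $cg^{1-\delta}$. The sum of $1/\operatorname{len}(t)$ over the remaining $t$ is at most the number of cycles in $[1,T]$. Averaging over $t$ and using Corollary 1 and $r_n\le n^{1/4}$, we obtain
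$$\mathbb E\frac{1\{g\le H_t<2g\}}{\operatorname{len}(t)}\le C\varepsilon\max_{g/2\le n\le4g}n^{1/2+12\delta}r_n^{-2}.$$
Bounded values of $H_t$ have probability $O(\varepsilon)$. Since $\delta$ is arbitrarily small, summing over $g$ in (1) gives
$$N\le\varepsilon^{-o(1)}\max_{2\le n\le4n_+}\frac{\sqrt n}{r_n^2}.\tag{6}$$

The general upper bound follows from $r_n\ge1$, and statement 1 follows from (4). If the irrationality exponent is $\nu$, then $r_n\ge n^{1/(2\nu)-o(1)}$, which proves statement 2.

For statement 3, let $q$ be the denominator of a convergent of $a$. Then $\langle ka\rangle>1/(2q)$ for $1\le k<q$, so $r_n\ge\max(1,c\min(q,\sqrt n/(qL^2)))$. For $\varepsilon=q^{-6}$, equation (6) gives $N\le q^{1+o(1)}$.

Finally, suppose that the irrationality exponent is infinite, and fix a large $A$. There are infinitely many reduced fractions with $|a-p/q|\le q^{-A}$. Take $\varepsilon=q^{-A}$ and $n\in[1/\varepsilon,2/\varepsilon]$. Since $1\le\Gamma_z\le2q^6$, we have $f_z\ge cq^{-3}n^{-1/2}$. Also, $|\mathcal D|a^pb^{q-p}\ge cq^{-3/2}$. Propositions 1 and 5 give $N_q\ge c\,\varepsilon^{-1/2+5/A}$, and we let $A\to\infty$. ∎

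### 3.5 Scope and related work

**Earlier results.** The papers [1, 2] compute matching rates and the law of $\sigma(x)-x$, which concern a single step of $\sigma$. The observation in [4] is that each cycle has equally many left and right extremities. We know of no earlier estimate of the number of cycles. The splitting into pooled subsystems behind Proposition 2 is familiar from heavy-traffic analyses of related queues [7].

Our permutation is regenerative in the sense of [11]. For Mallows permutations, the standard example, the density of cycles is of the order of the inverse typical displacement [6]. Here the same holds up to subpolynomial factors for almost every $a$, and fails for rational $a$. For the first graph of Section 4, $\sigma$ avoids the pattern 321. Fixed points of uniform 321-avoiding permutations were studied in [8].

**Borrowed ideas.** The determinant identity and the entropy comparison along trails in Proposition 3 are adapted from Klippel [9, Section 2]. He uses the latter to prove a negative correlation inequality, and credits that inequality and the identity to a 2026 preprint on the Heisenberg ferromagnet. We apply the comparison under a different conditioning, so as to bound the number of cycles. The appendix also uses Erdős's antichain argument [5] and Odlyzko's bound for subspaces [10].

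**Limitations.** We do not remove the factors $\varepsilon^{o(1)}$, and we do not determine the exact exponent for $2<\nu<\infty$. We conjecture that, for irrational $a$, $N$ is bounded exactly when $\sum_kk^{-3/2}/\langle ka\rangle<\infty$. Limits with several tight conditions or a vanishing class probability, such as the numerical example of [4], are not covered.

## 4 Examples

**An exact check.** Take customer classes $1,2$ and server classes $A,B$, where only $1$ and $B$ are incompatible. Let $\lambda_1=a$ and $\mu_B=\beta=b-\varepsilon$. Then $\mathbb P(H_0=n)=\pi(\varnothing)\rho^n$, with $\rho=a\beta/(b(1-\beta))$ and $\pi(\varnothing)=1-\rho$.

A cycle of length two starts when a couple $(1,B)$ arrives and its two items later leave in the same slot. With $n$ items ahead of each, they both leave $j+1$ slots later with probability $\binom jn^2(b(1-\beta))^{n+1}(a\beta)^{j-n}$. Multiplying by $a\beta\rho^n$ and summing over $n$ and $j$ gives
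$$N_2=\frac{ab\beta(1-\beta)}{\sqrt{(1-2a)^2+4a\varepsilon}}.$$
This stays bounded for fixed $a\ne1/2$. Near $a=1/2$ it agrees with (4), where $\mathcal D=\{(0,1,0)\}$ and $\Gamma_z=2$.

**A larger graph.** On the path $A$–$1$–$B$–$2$–$C$–$3$–$D$–$4$–$E$ of [4], take
$$\lambda_1=\lambda_2=\tfrac a2,\quad\lambda_3=\lambda_4=\tfrac b2,\quad\mu_A=\mu_B=\mu_C=\tfrac{a+\varepsilon}3,\quad\mu_D=2\mu_E=\tfrac{2(b-\varepsilon)}3.$$
The only bottleneck is $\mathcal A=\{1,2\}$. Theorem 2 gives $N=\varepsilon^{-1/2+o(1)}$ for $a=7/10$, and $N=\varepsilon^{o(1)}$ for $a=1/\sqrt2$.

## Appendix: Proofs of the results of Sections 2 and 3

### Proof of Proposition 1

Passing to complements shows that $\mathcal B^c$ is the only tight proper set of server classes in the limit, and that $\mathcal I(\mathcal B^c)=\mathcal A^c$. Call a state *pure* if its customers have type 1 and its servers have type 0.

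Sum the product form over the sequences with prescribed first occurrences of classes. Each of the two queues contributes a bounded factor times powers of the ratios $\lambda(\mathcal S)/\mu(\mathcal K(\mathcal S))$ or $\mu(\mathcal S)/\lambda(\mathcal I(\mathcal S))$, where $\mathcal S$ is the class set of a prefix. These ratios are at most one. They are bounded away from one unless $\mathcal S$ is $\mathcal A$ or $\mathcal B^c$, and a state in which both these sets occur is pure. The impure states of length $n$ therefore have total probability $O(\pi(\varnothing)e^{-cn})$.

Let $\mathbb P_0$ draw the two queues i.i.d. from $\lambda(\cdot\mid\mathcal A)$ and $\mu(\cdot\mid\mathcal B^c)$. On pure states, $\pi=\pi(\varnothing)\rho^nW_n\mathbb P_0$, where
$$\rho=\frac{a(b-\varepsilon)}{(a+\varepsilon)b},\qquad W_n=\prod_{i=1}^n\frac{a+\varepsilon}{\mu(\mathcal K(\{c_1,\dots,c_i\}))}\,\frac b{\lambda(\mathcal I(\{d_1,\dots,d_i\}))}\ge1.$$
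The same grouping shows that $\mathbb E_0W_n^{1+c}\le C$ for a small $c>0$. Moreover, $W_n$ stops changing once all classes have appeared. Thus $\mathbb E_0W_n$ has a finite positive limit as $n\to\infty$ and $\varepsilon\to0$. Since $1-\rho\sim\gamma$, normalization gives all the claims. ∎

### Proof of Proposition 2

Given $H_0=n$, the state is pure w.o.p. For each type, list the customers and the servers in arrival order, starting with those that wait at time 0. Match the two lists by the first-come-first-matched rule. This matching is the same whether it is built by couples, by customers or by servers [1, Section 2].

Let $\alpha_e$ describe this matching, with ranks counted from the first arrival after time 0. The lists are independent of the environment.

Both subsystems satisfy the stability conditions strictly in the limit. For type 1 this is the assumption on proper subsets of $\mathcal A$. For type 0 it is the assumption on the sets $\mathcal A\cup\mathcal S$. By the grouping above, their stationary queue lengths have uniformly exponential tails. The same holds at any time after an empty start, because that law is at most the stationary law divided by the probability of the empty state.

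An item with $j$ items ahead leaves by the time $j+1$ compatible items have arrived. Under $\mathbb P_0$, each of the first $3T$ items of a list is therefore w.o.p. matched within $L^2$ positions of its own. Hölder's inequality and the bound on $\mathbb E_0W_n^{1+c}$ transfer this to the true initial law.

In a regular environment, $h\ge n/2$ on $[0,T]$. Hence the partner of each incoming type-1 server or type-0 customer has already arrived, and the partners of the other incoming items have not. By induction on the slot, the state stays pure and the actual matching is the one just constructed, since type-1 customers and type-0 servers are incompatible. ∎

### Approximate orbits

We first record a stability estimate. Take two regular environments whose counting functions differ by at most $E\ge\ell$, and an approximate orbit in each, with the same word. Subtracting the step relations shows that their signed distances satisfy $d_i=d_{i-1}+O(L\sqrt{|d_{i-1}|}+E)$. Consequently,
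$$|d_j-d_0|\le C\big(jL\sqrt{|d_0|}+j^2L^2+jE\big).\tag{7}$$

For a word $w$ of length at most $2M$, let $S_i=s_{w_1}+\dots+s_{w_i}$, and let $\chi_w(y)$ count the indices $i$ with $S_{i-1}<y<S_i$. The points $i/a-i'/b$, for $0\le i,i'\le2M$, cut the line into intervals on which every $\chi_w$ is constant. We view $\chi_w$ as an integer vector indexed by the bounded intervals of length at least $M^{-4}$.

The shorter intervals have total length $O(M^{-2})$. Since $\int\chi_w$ is the number of ones divided by $a$, words with different numbers of ones have different vectors.

**Lemma 1.** *Fix $d\geq1$. Let $w^0,\dots,w^d$ be words of length at most $2M$ such that the $d$ vectors $\chi_{w^i}-\chi_{w^0}$ are linearly independent. For each $x$, the probability that the environment is regular and that some $y$ satisfies $x\to_{w^i}y$ for all $i$ is $\tilde O(n^{-d/2})$.*

*Proof.* Choose $d$ intervals on which these vectors form an invertible integer matrix $G$. The entries of $G^{-1}$ are $\tilde O(1)$. Let the zone $Z_k$ consist of the blocks inside $x+nJ_k$, where $J_k$ is the middle third of the $k$th interval. Then $cnM^{-4}\le|Z_k|\le Cn$.

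In a regular environment, the $j$th point of an approximate orbit is $x+nS_j+\tilde O(n^{1-\delta/2})$. The orbits thus avoid the zones, and their jumps over each zone are determined by their words.

Consider two environments in the event that agree outside the zones. Suppose that, in each $Z_k$, the numbers of ones of $u$ and of $v$ both change by the same amount $\Delta_k$. Let $\Delta=\max_k|\Delta_k|$. Subtracting the step relations gives, for a step with letter $e$,
$$d_j=d_{j-1}-\frac1{a_e}\sum_{k:\ \text{the step jumps over }Z_k}\Delta_k+O\big(L\sqrt{|d_{j-1}|+\Delta}+\ell\big).$$
Thus every $d_j$ is $\tilde O(1+\Delta)$, and the errors sum to $\tilde O(1+\sqrt\Delta)$.

The orbits share their start and end, so the number of upward minus downward jumps over $Z_k$ is the same for all of them. Comparing their endpoints yields $\sum_kG_{ik}\Delta_k=\tilde O(1+\sqrt\Delta)$ for each $i$. Hence $\Delta=\tilde O(1)$.

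Now condition on the environment outside the zones. By regularity, the difference between the two counts of ones in each zone has $\tilde O(\sqrt n)$ possible values. Given these differences, we have just shown that the counts have $\tilde O(1)$ possible values. Each choice of the $2d$ binomial counts has probability $\tilde O(n^{-d})$. ∎

Call an environment *good* if it is regular and if, for all $x$ and $y$, a random word $w$ of length $m$ satisfies $x\to_wy$ with probability at most $n^{-1/2+\delta}$. Goodness depends only on the block sums.

**Lemma 2.** *The environment is good w.o.p.*

*Proof.* Split a random word of length $m$ into consecutive couples of letters. In $\lceil L^{10}\rceil$ steps, $S$ moves by $L^5$ with probability at least $c$, so its range is at least $L^5$ w.o.p. Also w.o.p., any $\lceil L^2\rceil$ consecutive couples include one with two different letters. We can then select $L^2$ such couples whose starting levels are more than $1/a+1/b$ apart, using only the number of ones in each couple.

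The orders within these couples are independent and uniform. Reversing them changes $\chi_w$ by non-zero vectors with disjoint supports. An affine space of dimension less than $d$ contains at most $2^d$ vertices of the resulting cube. So, for fixed $d$, a family of $d+1$ independent random words satisfies the hypothesis of Lemma 1 w.o.p.

On regular environments, the $(d+1)$th moment of the probability in the definition of goodness is therefore $\tilde O(n^{-d/2})$. Apply Markov's inequality with $d$ large, and a union bound over $x$ and $y$. ∎

**Lemma 3.** *Fix a good environment, $x\in[1,T]$, and an interval $I$ of length $n^{1/2+\delta}$. If $n^\delta\le j\le n^{1/4-2\delta}$, a random word $w$ of length $j$ satisfies $x\to_wy$ for some $y\in I$ with probability at most $n^{4\delta}/j$.*

*Proof.* Let $F_w(x)$ be the end of the approximate orbit that always takes the leftmost allowed step. By (7), all other ends lie within $\sqrt n$ of it. We may thus enlarge $I$ by $\sqrt n$ on each side and consider only $F_w(x)$.

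Split $w$ into $g=\lfloor j/m\rfloor$ pieces of length $m$ and a remainder. Condition on the remainder and on the number of ones in each piece. By (3), ending in $I$ forces the total number of ones to take one particular value, which has probability $O(j^{-1/2})$. Also by (3), the conditioning locates the start of piece $i$ within $O(jL\sqrt n)$ of a fixed point $y_i$.

W.o.p., at least $g/2$ pieces have $am\pm\sqrt m$ ones. Each such count has probability at least $c/\sqrt m$. Put $R=n^{1/2-2\delta}$. By goodness, the end of such a piece started from $y_i$ lies in any given interval of length $6R$ with conditional probability $o(1)$.

Generate each piece by drawing two conditionally independent copies and tossing a fair coin. W.o.p., at least $g/4$ pieces have copies whose ends from $y_i$ are $3R$ or more apart. Fix the copies and all the other coins.

By (7), replacing $y_i$ with the actual start changes such a gap by $\tilde O(n^{3/8})=o(R)$. By (7) again, a gap of at least $2R$ loses at most half its size during the remaining steps. Choosing the upper copy rather than the lower one thus increases $F_w(x)$ by at least $R$, whatever the other coins are.

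The coin vectors for which $F_w(x)$ lies in a given interval shorter than $R$ therefore form an antichain. By Sperner's theorem, they have probability $O(g^{-1/2})$. Covering $I$ by $O(n^{3\delta})$ such intervals gives the bound $\tilde O(n^{3\delta}/j)$. ∎

### Proof of Proposition 4

**Walkers.** A walker at $x$ chooses a uniform point $x'$ of its pair and reads the letter $u_{x'}$. It moves to $\sigma(x')$ if the two letters of the pair differ, and to $\sigma(x)$ otherwise. It is killed if this image is undefined. Given $\mathcal F$, walkers are independent Markov chains with kernel $Q$, and their paths are approximate orbits.

Condition on $v$ and on regular block sums of $u$, and reveal a block of $u$ when a walker steps from it. Unrevealed blocks are arranged uniformly and independently. We will use the following consequence.

**(Fresh steps)** For one or two walkers in distinct pairs of unrevealed blocks, the law of the next letters is that of a random word up to a factor $1+O(L/\sqrt\ell)=1+O(1/M)$. Over $O(M)$ such steps, the total factor is bounded.

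Call a family of walkers *clean* up to a given time if positions occupied at different times always lie in different blocks.

**Step 1: clean families rarely coalesce.** Start a fixed number $d$ of walkers at $x$ in a good environment. We show that the probability that they are clean up to time $M$, and all at the same point at that time, is
$$\tilde O\big(n^{(d-1)(-1/2+\delta)}\big).\tag{8}$$

First explore the walkers simultaneously. If one is killed or cleanliness fails, continue all words with independent random letters. For two given walkers, let $\Delta_i$ be the difference between their numbers of ones at time $i$. Its increments have conditional mean $O(1/M)$. They are non-zero with conditional probability at least $c$, even when the walkers share a pair.

The conditional mean of $|\Delta_{i+1}|-|\Delta_i|$ is thus at least $c1\{\Delta_i=0\}-O(1/M)$. It follows that $\Delta$ has $O(m^{3/2})$ zeros on average in any $m^3$ steps, given the past. With conditional probability at least $1/2$, these steps therefore contain $m+1$ consecutive times at which all $d$ counts differ. As $M=m^3\lceil L^2\rceil$, such a window exists w.o.p. During it, the walkers occupy different blocks by (3).

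Now explore the walkers one after another. On the event in (8), if the window exists, each walker after the first makes $m$ consecutive fresh steps and then lands in a block visited by an earlier walker. To see this, take its first such landing after the window. There are $M$ possible landing times and $\tilde O(1)$ possible landing points. By goodness and the fresh-step bound, this has conditional probability $\tilde O(n^{-1/2+\delta})$ for each walker. This proves (8).

**Step 2: part (a).** We claim that, summed over $x$, the probability that the environment is regular and two walkers from $x$ are not clean up to time $2M$ is $\tilde O(Tn^{-1/2})$.

Let $i$ be the first time at which a walker enters a block visited at an earlier time $i'$. Either this walker closes a loop of its own, or we go back to the last time $i''<i'$ at which the two walkers shared a block. We obtain two paths with a common first block, a common last block, and different lengths. In the loop case, one path is empty. Apart from their first steps, these paths step from distinct blocks.

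Apply the Markov property, given $\mathcal F$, at the start of these paths. Since the column sums of $Q$ are at most one, we may replace the sum over $x$ by a sum over $\tilde O(T)$ choices of starting points and times. By the fresh-step bound, the words $w,w'$ of the paths have conditional probability at most $Ca_wa_{w'}$. Words of different lengths with a common end have different numbers of ones, so Lemma 1 applies with $d=1$. This proves the claim.

The claim bounds $\mathbb E'\operatorname{tr}Q^k$ for $k<2M$. Together with Lemma 2 and (8) for $d=2$, it also bounds $\mathbb E'\|Q^M\|^2$. Part (a) follows.

**Step 3: part (b).** Here $r_n>M$, so families are clean up to time $M$ by separation. Thus (8) bounds the mean of $\sum_yQ^M(x,y)^d$ on good environments. Taking $d$ large and using Markov's inequality, we find that w.o.p.
$$\max_{x,y}Q^i(x,y)\le\eta:=n^{-1/2+2\delta}\quad\text{for all }i\ge M.\tag{9}$$

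Start two walkers at $x$. Call them *close* if their positions at time $r-M$ can lead to a common point in $M$ further steps. On the event (9), $\sum_yQ^r(x,y)^2$ is at most $\eta$ times their conditional probability of being close. On the same event, they share a pair at some time in $[r/2,r]$ with probability at most $2r\eta\le2/r$.

It remains to bound the probability that they are close without sharing a pair during this period. Use large blocks of length $r^2\ell<\sqrt n$. Condition on $v$ and on the large-block sums of $u$, and fix a good environment $\omega$ with these data. If none exists, there is nothing to prove.

Explore both walkers simultaneously, revealing large blocks. If the actual environment is good, separation ensures that each time step uses new large blocks. The fresh-step factor is now $1+O(1/r)$. Given the history up to time $\lceil r/2\rceil$, the two words read between that time and $r-M$ therefore take the values $w,w'$, on our event, with probability at most $Ca_wa_{w'}$.

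The counting functions of $\omega$ and of the actual environment differ by $\tilde O(r)$. By (7), approximate orbits of length at most $r$ with the same start and word in the two environments end within $\tilde O(r^2)\le\sqrt n$ of each other.

Run $w$ and $w'$ in $\omega$ from the positions at time $\lceil r/2\rceil$. If the walkers are close, (3) applied in $\omega$ shows that the values of $\Phi$ at the two ends differ by an integer in $[-M,M]$, up to $\tilde O(n^{-1/2})$. Given $w'$, the end of $w$ must thus lie in one of $2M+1$ intervals of length $n^{1/2+\delta}$. By Lemma 3, this has probability $\tilde O(n^{4\delta}/r)$. Multiplying by $\eta$ and summing over $x$ proves part (b). ∎

### Proof of Proposition 5

Let $t_0=1,t_1,\dots,t_q=1$ be the cycle and $w$ its word. In a regular environment, (3) forces the path $z_i=q(w_1+\dots+w_i)-pi$ to belong to $\mathcal D$. The values $z_0,\dots,z_{q-1}$ are distinct modulo $q$.

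Put $\xi_i=U_1(t_i)-at_i$ and $\zeta_i=V_1(t_i)-at_i$. Equation (2) gives
$$t_i-t_{i-1}=s_{w_i}(n+\xi_{i-1}-\zeta_i)+O(L^2),\qquad1\le i\le q.\tag{10}$$
Up to negligible probability, we may restrict to $|\xi_i|,|\zeta_i|\le CL\sqrt{qn}$. Then $t_i=\tau_i+O((qL)^2\sqrt n)$, where $\tau_i=nz_i/(abq)$. The points of the cycle are thus at least $cn/q$ apart.

Take as free integer variables $t_1,\dots,t_{q-1}$ and $U_1(t_1),\dots,U_1(t_{q-2})$. The exact relations (2) determine $V_1(t_1),\dots,V_1(t_{q-1})$ and $U_1(t_{q-1})$. The probability of each configuration is a product of two factors:

- the probabilities of the $2q$ prescribed letters, whose product is $(1+o(1))a_w^2$;
- the $2(q-1)$ binomial probabilities for the gaps between the points.

Apply Stirling's formula to each gap, replace the gap lengths by those of the $\tau_i$, discard the shifts $O(L^2+\varepsilon qn)$, and replace the sum by an integral. Each operation causes a total relative error $O((qL)^Cn^{-1/2})$. This is $o(1)$ if the exponent $c$ in the statement is small. We obtain
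$$a_w^2\int\varphi(\xi)\varphi(\zeta)\prod_{i=1}^q\delta_0\Big(a_{w_i}\big[t_i-t_{i-1}-s_{w_i}(n+\xi_{i-1}-\zeta_i)\big]\Big)\,dt\,d\xi\,d\zeta.$$
Here $\xi_0=\zeta_q=0$, and $\varphi$ is the density of $(B(\tau_i))_{0<i<q}$ for a Brownian motion $B$ with variance $ab$ per unit time. Each Dirac mass $\delta_0$ eliminates one determined variable, whose coefficient is $\pm1$.

Integrating over $t$ leaves $a_w$ times the density at zero of
$$Z=\sum_{i=1}^qs_{w_i}\big(n+B(\tau_{i-1})-B'(\tau_i)\big),$$
where $B'$ is an independent copy of $B$.

The restriction on $\xi$ and $\zeta$ can be dropped at a cost of $a_w$ times a negligible term. Indeed, if $|\mathbb EZ|$ exceeds $L$ standard deviations, the density at zero is itself negligible. Otherwise, given $Z=0$, each coordinate is Gaussian with mean $O(L\sqrt{qn})$ and variance $O(qn)$.

Finally, $s_{w_i}=(w_i-a)/(ab)$. Hence $Z$ has mean $n(p-qa)/(ab)$ and, up to the same relative error, variance $n\Gamma_z/(a^2b^2q^3)$. The integer $\Gamma_z$ is positive because the highest point of $z$ is unique. Since $a_w=a^pb^{q-p}$, summing over $z\in\mathcal D$ completes the proof. ∎
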